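\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\TD}{\Theta_{\rm DPI}}

\begin{document}

\begin{center}
{\LARGE DPI-optimality of maximally informative models\\[4pt] from a single inequality}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Experiments on sensory neurons and on gene regulation often aim to identify the ``filter'' that converts a signal $S$ into a representation $R$, although the noise that turns $R$ into a measurement $M$ is unknown. Kinney and Atwal showed that, in a model class containing the true filter, the maximizers of the mutual information $I[R;M]$ are exactly the filters that maximize all dependence measures obeying the Data Processing Inequality (DPI). Here we derive this theorem from one application of $\log x\le x-1$. The proof uses no chain rule, conditional mutual information, Jensen inequality, or ordering of filters, and it establishes DPI for mutual information along the way. It covers discrete, continuous, and mixed variables. The information must be finite, as is implicit in the original proof, and an example shows that the theorem is otherwise false.

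\section{Introduction}

This paper revisits a basic result on inference with unknown noise. The experiments in question, called SRM experiments, have the form
\begin{equation}
\underset{\rm signal}{S}\ \xrightarrow{\ \theta^*\ }\ \underset{\rm representation}{R^*}\ \xrightarrow{\ \pi^*\ }\ \underset{\rm measurement}{M}. \label{eq:srm}
\end{equation}
The filter $\theta^*$ is deterministic, and $M$ is drawn from a noise function $\pi^*(M|R^*)$. Unlimited data reveal the joint distribution of $S$ and $M$, from which one tries to locate $\theta^*$ in a class $\Theta$ of candidates. Receptive fields \citep{Sharpee} and models of transcriptional regulation \citep{Kinney10} have both been inferred this way, by maximizing the mutual information between $M$ and the prediction $R=\theta(S)$.

Other objective functions are available. \citet{Paninski} observed that $\theta^*$ maximizes any dependence measure obeying DPI. \citet{KA14} then proved that nothing is gained by consulting these other measures: if $\theta^*\in\Theta$, a maximizer of mutual information maximizes all of them. Their proof orders filters by means of DPI, decomposes a Kullback-Leibler divergence between conditional distributions of $R^*$, and obtains a contradiction from the vanishing of that divergence.

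Behind this result is the classical link between information and sufficiency \citep{KL}. The shortest earlier route we know is the textbook one \citep[Secs.\ 2.8--2.9]{CT}, also used in representation learning \citep[Prop.\ B.1]{Federici}. One expands $I[R,R^*;M]$ by the chain rule in two ways, identifies the lost information with $I[R^*;M|R]$, and invokes the facts that this quantity is nonnegative and vanishes only under conditional independence. Those facts in turn rest on Gibbs' inequality and its equality case. Versions for other convex functions are given by \citet{Zheng} and \citet{Sayer}.

We replace these steps with one line that bounds the lost information below by the average of a square. The calculation is borrowed: it is the usual comparison of log likelihood with Hellinger distance \citep[Lemma 5.35]{vdV}. The reading of mutual information as a likelihood is also known \citep{KA14,Williamson}, as are related bounds for approximately sufficient statistics \citep{LinMei}. Our contribution is to arrange the problem so that this one calculation proves the whole theorem. Sections 2 and 3 contain the complete proof, which relies on none of the works cited. Section 4 records two consequences.

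Throughout, variables take values in standard Borel spaces (e.g.\ countable sets or $\mathbb{R}^d$), filters are measurable, and identities between random quantities hold almost surely. We write $R=\theta(S)$, $I(\theta)=I[R;M]$, and $\D(\theta)=\D[R;M]$. The notation $X\lra Y\lra M$ means that $X$ and $M$ are independent given $Y$. Except in Appendix A, we assume $I(\theta^*)<\infty$.\footnote{This is automatic if $S$ or $M$ takes finitely many values, as with DNA sequences of fixed length or spike/no-spike responses. The original proof needs it in order to subtract one information from another.}

\section{Mutual information and likelihood ratios}

We first express the information of every filter as an average over one fixed distribution. Let $\langle\,\cdot\,\rangle$ denote an average over ``shuffled'' data, i.e.\ over $p(S)p(M)$. To each filter $\theta$ attach the likelihood ratio
\begin{equation}
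q=\frac{p(R,M)}{p(R)p(M)}=\frac{p(M|R)}{p(M)},\qquad R=\theta(S),
\end{equation}
viewed as a function of $S$ and $M$, and write $q^*$ for the ratio attached to $\theta^*$. In general this ratio is a Radon-Nikodym derivative. By definition, $I(\theta)$ is the mean of $\log q$ over the real data, and is infinite if the derivative does not exist.

Since $I(\theta^*)$ is finite, $q^*$ exists. By Eq.\ \ref{eq:srm}, the real data are distributed as
\begin{equation}
p(S,M)=p(S)\,p(M|R^*)=q^*\,p(S)\,p(M). \label{eq:data}
\end{equation}
An event of probability zero for shuffled data thus has probability zero for real data, so $q$ exists for every filter. Moreover $\langle q\rangle=\langle q^*\rangle=1$, because each is the total mass of a probability distribution, and Eq.\ \ref{eq:data} gives $I(\theta)=\langle q^*\log q\rangle$.

Now put $x=\sqrt{q/q^*}$ in $\log x\le x-1$. This yields\footnote{Points with $q^*=0$ contribute zero to the first two averages, and $q>0$ almost surely on real data. The negative part of $\log q$ has mean at most $1/e$ on real data, because $q\log q\ge-1/e$. In particular $\log q^*$ is integrable, so the subtraction is valid even before $I(\theta)$ is known to be finite.}
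\begin{equation}
\boxed{\;I(\theta)-I(\theta^*)=\Big\langle q^*\log\frac{q}{q^*}\Big\rangle\le 2\big\langle\sqrt{q\,q^*}-q^*\big\rangle=-\Big\langle\big(\sqrt{q}-\sqrt{q^*}\big)^2\Big\rangle,\;} \label{eq:key}
\end{equation}
where the last step uses $\langle q\rangle=\langle q^*\rangle$. The bound holds for every filter, whether or not it belongs to $\Theta$.

\section{Correct filters and DPI-optimality}

A dependence measure $\D$ assigns a number, possibly infinite, to each joint distribution of two variables. It satisfies DPI if $\D[X;M]\le\D[Y;M]$ whenever $X\lra Y\lra M$ \citep{KA13}. Let $\Theta_I$ be the set of filters that maximize $I$ over $\Theta$, and let $\TD$ be the set of ``DPI-optimal'' filters, those that maximize every such $\D$ over $\Theta$. The theorem of \citet{KA14} is that
\begin{equation}
\theta^*\in\Theta\quad\Longrightarrow\quad\Theta_I=\TD. \label{eq:main}
\end{equation}

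Why should one measure speak for all the others? The reason is that its maximizers explain the data as well as $\theta^*$ does. Call a filter ``correct'' if $p(M|S)=p(M|R)$, so that it generates the data exactly when paired with some noise function. Assuming $\theta^*\in\Theta$, we prove three implications for $\theta\in\Theta$.

\emph{If $\theta$ maximizes $I$, it is correct.} Since $I(\theta)\ge I(\theta^*)$, Eq.\ \ref{eq:key} forces $q=q^*$. Eq.\ \ref{eq:data} then reads $p(S,M)=p(S)\,p(M|R)$.

\emph{If $\theta$ is correct, it is DPI-optimal.} This is Paninski's observation, applied to $\theta$ in place of $\theta^*$. Any rival prediction $R'=\theta'(S)$ is a function of $S$, so $R'\lra R\lra M$ and hence $\D(\theta')\le\D(\theta)$.

\emph{If $\theta$ is DPI-optimal, it maximizes $I$.} We need only check that $I$ satisfies DPI. A chain $X\lra Y\lra M$ is itself an SRM experiment, with $S=(X,Y)$ and $R^*=Y$. Taking $R=X$ in Eq.\ \ref{eq:key} gives $I[X;M]\le I[Y;M]$, unless the right side is infinite, in which case there is nothing to prove.

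This proves Eq.\ \ref{eq:main}, and identifies both sets with the correct filters in $\Theta$.\footnote{The proof is unchanged if dependence measures must meet further requirements that $I$ meets, such as symmetry.} \hfill$\square$

\section{Equivalent filters and misspecified models}

Fix the distribution of signals. Two filters are ``information equivalent'' if every DPI-satisfying measure scores them equally, whatever the true filter and noise function may be. \citet{KA14} found that this happens exactly when each representation is a function of the other, a fact that underlies their theory of diffeomorphic modes. Their argument uses a noiseless measurement, whose information can be infinite. In Appendix B we obtain the result from one-bit measurements instead.

One may also ask what happens when $\theta^*\notin\Theta$, a question raised by \citet{AK15}. In Appendix C we show that, for any class $\Theta$,
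\begin{equation}
\TD=\Theta_I\qquad\text{or}\qquad\TD=\emptyset. \label{eq:dichotomy}
\end{equation}
Requiring optimality under all measures therefore either keeps every maximally informative filter or rejects them all.

\section{Discussion}

The earlier proofs are already short if the standard properties of conditional mutual information are taken as given. The gain here is that those properties are no longer needed. The quantity $I(\theta^*)-I(\theta)$ is the same one that they analyze, but we never condition on a pair of representations or prove a chain rule. Nor do we examine when an inequality is tight, since the square in Eq.\ \ref{eq:key} does that work. The same line supplies DPI for mutual information, which the original proof takes as known.

The argument is also quantitative. A filter that falls short of $I(\theta^*)$ by $\epsilon$ satisfies $\langle(\sqrt q-\sqrt{q^*})^2\rangle\le\epsilon$. Paired with its own noise function $p(M|R)$, a nearly optimal filter thus nearly reproduces the data in Hellinger distance. As in the original theorem, all of this concerns the large data limit and does not address the estimation of $I(\theta)$ from samples.

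\section{Appendix A: infinite information}

Eq.\ \ref{eq:main} can fail when $I(\theta^*)=\infty$. Let $S\in\{2,3,\dots\}$ have probabilities $p_s\propto1/(s\log^2s)$, so that its entropy is infinite, and let $M=R^*=S$. Take $\Theta=\{\theta^*,\theta\}$ with $\theta(s)=\max(s,3)$. For either filter the information is the entropy of the representation. Merging two values leaves this entropy infinite, so $\Theta_I=\Theta$.

Now let $\D$ be the total variation distance between $p(R,M)$ and $p(R)p(M)$. This measure is symmetric, and it satisfies DPI because passing two distributions through the same channel cannot increase their distance. In the present experiment,
\begin{equation}
\D[R;M]=\sum_s p_s\big[1-\Pr(R=\theta(s))\big]=1-\sum_r\Pr(R=r)^2,
\end{equation}
and likewise for $\theta^*$. Hence $\D(\theta^*)-\D(\theta)=2p_2p_3>0$, and $\theta\notin\TD$.

Coarsening the measurement restores the result. If $\theta^*\in\Theta$, then with no finiteness assumption, a filter is DPI-optimal exactly when it maximizes $I[R;\mathbf 1_A(M)]$ for every measurable set $A$. Each of these objectives satisfies DPI, which gives one direction. Conversely, each is at most $\log2$, so Section 3 applies to the measurement $\mathbf 1_A(M)$. A common maximizer thus has $\Pr(M\in A|S)=\Pr(M\in A|R)$ for every $A$. It is therefore correct, and hence DPI-optimal.

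\section{Appendix B: equivalent filters}

If $R_1$ and $R_2$ are measurable functions of each other, then $R_1\lra R_2\lra M$ and $R_2\lra R_1\lra M$ in every experiment, so all DPI-satisfying measures agree on them.

Conversely, suppose $\theta_1$ and $\theta_2$ are information equivalent. For a measurable set $A$, consider the experiment with $\theta^*=\theta_1$ and $M=\mathbf 1_A(R_1)$. Then $I(\theta_2)=I(\theta_1)\le\log2$, so $\theta_2$ is correct by Section 3. Consequently,
\begin{equation}
\mathbf 1_A(R_1)=\Pr(M=1|S)=\Pr(M=1|R_2).
\end{equation}
Countably many such bits determine a point of a standard Borel space measurably, so $R_1$ is a measurable function of $R_2$. Exchanging the two filters finishes the proof.

\section{Appendix C: misspecified models}

The inclusion $\TD\subseteq\Theta_I$ always holds. Suppose there is some $\theta_0\in\TD$, and let $\theta\in\Theta_I$. Then $I(\theta)=I(\theta_0)\le I(\theta^*)<\infty$.

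We use the comparison of experiments of \citet{Blackwell} to build a dependence measure.\footnote{This measure is not symmetric, which the definition in Section 3 permits.} Set $\D_\theta[X;Y]=1$ if some channel applied to $X$ produces an $X'$ with $(X',Y)$ distributed as $(R,M)$, and set $\D_\theta[X;Y]=0$ otherwise. Because channels compose, $\D_\theta$ satisfies DPI. Since $\D_\theta(\theta)=1$ and $\theta_0$ is DPI-optimal, $\D_\theta(\theta_0)=1$. There is thus a chain $R'\lra R_0\lra M$ in which $(R',M)$ is distributed as $(R,M)$.

View this chain as an SRM experiment with signal $(R',R_0)$ and true representation $R_0$, and take the two coordinate maps as the model class. They carry the same finite information, so both are DPI-optimal by Eq.\ \ref{eq:main}. Hence $\D(\theta)=\D[R';M]=\D(\theta_0)$ for every $\D$ satisfying DPI. This places $\theta$ in $\TD$ and proves Eq.\ \ref{eq:dichotomy}.

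\end{document}
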